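# Repeated jump laws in the time reversal of a two dimensional reflecting random walk, with an application to a queueing network

Claude

*Autonomous unpublished manuscript*

**Abstract.** A skip free, positive recurrent reflecting random walk on the quadrant is structure-reversible when its time reversal uses a single jump law on each face. We ask how often the reversal can use the same jump law otherwise. If every admissible step has positive probability, we prove a dichotomy: either each reversed jump law is used at only finitely many states, or the stationary distribution is exactly geometric at distance two or more from the axes. Such a walk is therefore structure-reversible if and only if one reversed law is repeated infinitely often and the steps leaving each axis are proportional to the corresponding interior steps. For any irreducible set of interior steps, provided that the walk can leave each axis, the dichotomy holds for $3\times3$ blocks of stationary probabilities, up to finitely many exceptional states. We also treat two node networks without simultaneous movements.

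## 1. Introduction

A reflecting random walk on the quadrant has four jump laws: one in the interior, one on each axis and one at the origin. The jump law of its stationary time reversal involves ratios of stationary probabilities, and may change from state to state. Since Kelly [8], guessing the reversed chain has been a standard route to explicit stationary distributions.

Kobayashi, Miyazawa and Shimizu [10] call the walk *structure-reversible* if its reversal is again a reflecting random walk. They characterize this property and show that it makes the stationary distribution geometric on each face. Their argument needs the reversed laws to agree throughout each face. Two related characterizations also start from a hypothesis at all states: Latouche and Miyazawa [12] assume a product form, and Chen, Boucherie and Goseling [3] assume a finite sum of geometric terms.

We ask how much of this homogeneity is possible without the geometric form. Can the reversed chain be homogeneous in a cone, along a line, or merely on a sparse infinite set? For a positive recurrent walk in which all admissible steps are possible, the answer is no. One reversed law used at infinitely many states, wherever they lie, forces the stationary distribution to be geometric on $\{n_1,n_2\ge2\}$. No condition on the drift is needed. For these walks, a repeated law can replace all the conditions of [10] except the first.

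The known asymptotic results, for example those of Malyshev [13], Kobayashi and Miyazawa [9] and Ignatiouk-Robert [7], concern the leading term of the stationary probabilities or Green function. That term is often geometric in a whole cone, so that the reversed laws converge there. It cannot tell whether the limit is attained. We must control the first term that survives when the leading ones are removed.

We start from the analytic continuation of Fayolle, Iasnogorodski and Malyshev [5], and a contour representation of the kind used in [11, 13]. We show that all poles of the boundary generating functions, including the subdominant ones, are real and lie on at most four monotone chains. The leading terms then occupy at most two points of the kernel curve, and the next terms at most five, counted with multiplicity. By the Riemann–Roch theorem, a $3\times3$ block distinguishes any seven points.

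Section 2 introduces the model, and Section 3 states the characterizations. Section 4 locates the poles, and Section 5 proves the main theorem. Section 6 applies the method to a queueing network. Two lemmas and the zero drift case are deferred to the appendices.

## 2. The reflecting random walk and its reversed jump laws

Split $S=\mathbb Z_+^2$ into the origin $S_0$, the axes $S_1=\{(i,0):i\ge1\}$ and $S_2=\{(0,j):j\ge1\}$, and the interior $S_+$. From a state in $S_k$ the walk moves by $m\in\{-1,0,1\}^2$ with probability $p^{(k)}_m$. Steps that would leave $S$ have probability zero, and the other steps are called admissible. Let $P$ be the transition matrix. We assume the following throughout.

- (i) $P$ is irreducible.
- (ii) The random walk on $\mathbb Z^2$ with jump law $p^{(+)}$ is irreducible.
- (iii) $P$ has a stationary distribution $\nu$.
- (iv) Each axis can be left: $\sum_ip^{(1)}_{i1}>0$ and $\sum_jp^{(2)}_{1j}>0$.

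Conditions (i)–(iii) are those of [10], and under them (iv) is necessary for structure-reversibility. The walk is *full* if $p_m^{(k)}>0$ for every $k$ and every admissible $m\ne0$. A full walk satisfies (i), (ii) and (iv).

Put $\nu=0$ outside $S$. The *block* and the *reversed jump law* at $n$ are
$$\Pi_n(m)=\frac{\nu(n+m)}{\nu(n)},\qquad q_n(m)=\Pi_n(m)P(n+m,n),\qquad m\in\{-1,0,1\}^2 .$$
Structure-reversibility means that $q_n$ depends only on the face containing $n$.

Let $\gamma_k(x,y)=\sum p^{(k)}_{ij}x^iy^j$, and write
$$\gamma_+=A_1(x)y+A_0(x)+A_{-1}(x)y^{-1},\qquad \gamma_1=B_1(x)y+B_0(x).$$
The functions $A_{\pm1}$ and $B_1$ have no positive zero. Since $A_0(1),B_0(1)<1$, all nonzero roots of $1-A_0$ and $1-B_0$ are positive.

Let $O=\{(x,y)\in(0,\infty)^2:\gamma_+=1\}$, with projections $[x_2,x_3]$ and $[y_2,y_3]$. If the drift, that is, the mean of $p^{(+)}$, is zero, then $O=\{(1,1)\}$. Otherwise $O$ is, in logarithmic coordinates, a closed convex curve with nonvanishing curvature.

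The next lemma is the argument of Choquet and Deny [4].

**Lemma 2.1.** Let $n$ run through a sequence in which $n_1\to\infty$, and $n_2$ is constant or tends to infinity. Along a subsequence, $\nu(n+m)/\nu(n)$ converges to some $h(m)$.

If $n_2\to\infty$, then $h$ is a mixture of the functions $x^{-m_1}y^{-m_2}$ with $(x,y)\in O$. If $n_2$ is constant, then $h$ is a mixture of functions $x^{-m_1}w(n_2+m_2)$, where $x\in[x_2,x_3]$ and $x^{-i}w(j)$ is a positive invariant measure of the walk on $\mathbb Z\times\mathbb Z_+$ with jump laws $p^{(+)}$ and $p^{(1)}$.

*Proof.* The free walk and the half-plane walk are irreducible by (ii) and (iv). Hence ratios of $\nu$ at neighboring states are bounded for large $n_1$, and a subsequence converges to a positive invariant measure of one of these walks.

The normalized positive invariant measures form a compact convex set. A translate of such a measure (a horizontal one, in the half-plane) is invariant and is dominated by a multiple of it. So each extreme point is proportional to its translates, and Choquet's theorem gives the mixture. In the half-plane,
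$$w(j)=A_1(x)w(j-1)+A_0(x)w(j)+A_{-1}(x)w(j+1),\qquad j\ge2.$$
A positive solution requires a positive characteristic root, which means $x\in[x_2,x_3]$. ∎

## 3. Characterization by a repeated jump law

**Theorem 3.1.** Under (i)–(iv), the following are equivalent.

- (A) The same block $\Pi_n$ occurs at infinitely many states.
- (B) There are $c>0$ and $\eta_1,\eta_2\in(0,1)$ such that $\nu(n)=c\eta_1^{n_1}\eta_2^{n_2}$ for all but finitely many $n$ with $n_1,n_2\ge2$.

If $p^{(+)}_{11}>0$, there is no exceptional state in (B). If the walk is full, these conditions are also equivalent to the following one.

- (C) The same reversed jump law $q_n$ occurs at infinitely many states.

The first structure-reversibility condition of [10] is:

- (a1) There are $c_1,c_2>0$ with $p^{(1)}_{i1}=c_1p^{(+)}_{i1}$ and $p^{(2)}_{1i}=c_2p^{(+)}_{1i}$ for $i=0,\pm1$.

**Theorem 3.2.** A full walk satisfying (iii) is structure-reversible if and only if (a1) and (C) hold.

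**Remark 3.1.** Repetition of individual reversed probabilities is not enough. Take two independent reflected walks that move up with probability $1/10$ and down with probability $1/5$. At the origin, transfer mass $1/100$ from the step $(0,1)$ to the step $(1,0)$. This walk is full and satisfies (a1).

Write $n^*=(n_2,n_1)$. The unordered pair of coordinates is a Markov chain unaffected by the transfer, so $\nu(n)+\nu(n^*)=2^{-1-n_1-n_2}$. Hence $q_n(1,1)$ and $q_n(-1,-1)$ are constant along the diagonal of $S_+$.

On $\{n_1>n_2\}$, the difference $d(n)=\nu(n)-\nu(n^*)$ satisfies $d=d\hat P+\frac1{50}\nu(0)\delta_{(1,0)}$, where $\hat P(n,n')=P(n,n')-P(n^*,n')$. This kernel is nonnegative and irreducible, and it is dominated by $P$ killed outside the wedge. Thus $d>0$ everywhere. So (B) fails, since it would require $\eta_1=\eta_2=1/2$.

**Remark 3.2.** Some assumption on the steps is needed for (C) to carry information. If $S_1$ has no horizontal step and $S_+$ has only one downward step, then $q_{(i,0)}$ is the same for all $i\ge2$, whatever $\nu$ is. We obtain statements about a single repeated $q_n$ only for full walks and for the networks of Section 6. The proof gives no bound on the number of repetitions.

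Clearly (B) implies (A) and (C). For a full walk, $q_n$ and $(n_1\wedge2,n_2\wedge2)$ determine $\Pi_n$, so (C) implies (A). If (B) has exceptional states and $m$ is the lexicographically largest one, the stationary equation at $m+(1,1)$ gives $p^{(+)}_{11}=0$. What remains of Theorem 3.1 is that (A) implies (B). Before proving this, we deduce the second theorem.

*Proof of Theorem 3.2.* The necessity of (C) is obvious, and that of (a1) is part of [10, Theorem 3.1]. Conversely, assume (a1) and (B). Write $\eta^n=\eta_1^{n_1}\eta_2^{n_2}$, and put
$$w(n)=\nu(n)-c\eta^n\ \text{ on }S_+,\qquad w(n)=c_k\nu(n)-c\eta^n\ \text{ on }S_k\quad(k=1,2).$$

We first show that $w$ has finite support. Let $W_j(x)=\sum_{i\ge1}w(i,j)x^i$, which is a polynomial for $j\ge2$. Modulo Laurent polynomials, the stationary equations on rows $2$, $1$ and $0$ read
$$A_1W_1\equiv0,\qquad(1-A_0)W_1\equiv A_1W_0,\qquad(1-B_0)W_0-c_1A_{-1}W_1\equiv\frac{c'}{1-\eta_1x}$$
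for some constant $c'$. By the first two relations, $W_0$ and $W_1$ are rational, with poles only at zeros of $A_1$. Such a pole is not positive, so $1-A_0$ and $1-B_0$ do not vanish there. The second relation then makes the pole order of $W_0$ larger than that of $W_1$, which contradicts the third. Hence $W_0$ and $W_1$ are polynomials. The columns are treated in the same way.

Now put $w(0)=\nu(0)p^{(0)}_{11}/p^{(+)}_{11}-c$. Then
$$w(n)=\sum_mp^{(+)}_mw(n-m),\qquad n\in S_+.\tag{3.1}$$
If $m$ were the lexicographically largest point of the support of $w$, this equation would fail at $m+(1,1)$. So $w=0$.

It follows that $q_n(-m)=p^{(+)}_m\eta^{-m}$ on $S_+$, and that $q_{(i,0)}$ is the same for all $i\ge2$. By (a1), $q_{(1,0)}$ agrees with this law except possibly at the step $(-1,0)$. It agrees there too, because both laws have mass one. The other axis is symmetric. ∎

## 4. Poles of the boundary generating functions

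In this section and the next, the drift is nonzero. Appendix C treats zero drift.

Let $\varphi_+(x,y)$, $\varphi_1(x)$ and $\varphi_2(y)$ be the generating functions of $\nu$ on $S_+$, $S_1$ and $S_2$. With $k_i=1-\gamma_i$, the stationary equations become
$$k_+\varphi_++k_1\varphi_1+k_2\varphi_2+k_0\nu(0)=0.\tag{4.1}$$
Let $E$ be the closure of $\{k_+=0\}$ in $\mathbb P^1\times\mathbb P^1$, and let $E^*$ be the part where $x,y\notin\{0,\infty\}$. We use the following standard facts and their versions with the coordinates exchanged. For (F1) and (F2), see [5, Chapters 2, 3 and 5].

**(F1)** For $x\ne0,\infty$, the roots of $k_+(x,\cdot)$ satisfy $|Y_0(x)|\le|Y_1(x)|$, and $Y_0(x)$ is finite. Equality holds only on two real cuts, where the roots are conjugate. These are the inner cut $[x_1,x_2]$ and the outer cut $[x_3,x_4]$, with $|x_1|<x_2$ and $|x_4|>x_3$. The outer cut may contain $\infty$. By (ii) and the triangle inequality,
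$$|Y_0(x)|<Y_0(|x|),\qquad|Y_1(x)|>Y_1(|x|)\qquad\text{if }x\ne|x|\in[x_2,x_3].\tag{4.2}$$
The roots in the first variable are written $X_0(y)$ and $X_1(y)$.

**(F2)** $E$ is a smooth curve of genus one. Its real points form two circles, $O$ and $O'$. Thus $E=\mathbb C/(2\mathbb Z+2i\omega\mathbb Z)$, where conjugation is $s\mapsto\bar s$, the real axis runs counterclockwise around $O$, and $O'$ is the line $\Im s=\omega$. The form $dx/(xy\,\partial_y\gamma_+)=-dy/(xy\,\partial_x\gamma_+)$ is a real multiple of $ds$.

We work on the cylinder $\mathbb C/2i\omega\mathbb Z$, and name a vertical line or strip by its real parts. Let $\alpha<\beta<\alpha+1$ represent the leftmost and lowest points of $O$. Then $x$ is invariant under $\xi_1(s)=2\alpha-s$, and $y$ under $\xi_2(s)=2\beta-s$.

The function $x$ maps the line $\alpha$ onto the inner cut, the lines $\alpha\pm1$ onto the outer cut, and each strip between them conformally onto the complement of the cuts. We have $y=Y_1(x)$ on $(\alpha-1,\alpha)$ and $y=Y_0(x)$ on $(\alpha,\alpha+1)$. Similarly, $x=X_0(y)$ on $(\beta-1,\beta)$ and $x=X_1(y)$ on $(\beta,\beta+1)$. In these open strips the two roots are distinct, so the larger one does not vanish.

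**(F3)** There is $\rho\in(1,x_3\wedge y_3)$ with $\sum\nu(n)\rho^{n_1+n_2}<\infty$. Moreover, $\gamma_1(r,Y_0(r))<1$ for all $r>1$ close to $1$. These are consequences of stability; see [9, Section 2]. The aperiodicity assumed there is harmless, since $P$ may be replaced by $(I+P)/2$.

Fix $r_1,r_2\in(0,\rho)$ with $\gamma_+(r_1,r_2)<1$. Let $\Gamma_1$ be the curve $|x|=r_1$ in $(\alpha-1,\alpha)$, and $\Gamma_2$ the curve $|y|=r_2$ in $(\beta,\beta+1)$, both oriented upward. Put
$$U_1=\{|\Re s-\alpha|<1,\ |x|<\rho\},\qquad U_2=\{|\Re s-\beta|<1,\ |y|<\rho\}.$$
The next lemma is classical in substance [5, 13]. We prove it in the form we need.

**Lemma 4.1.** The set $U_1\cup U_2$ contains the strip $[\alpha,\beta]$. The functions $\varphi_1(x)$ on $U_1$ and $\varphi_2(y)$ on $U_2$ extend to meromorphic functions $f_1=f_1\circ\xi_1$ and $f_2=f_2\circ\xi_2$ on the cylinder, and
$$F:=k_1f_1+k_0\nu(0)=-k_2f_2.\tag{4.3}$$
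For a nonzero imaginary constant $C$,
$$\nu(n)=C\Big(\int_{\Gamma_2}-\int_{\Gamma_1}\Big)F\,x^{-n_1}y^{-n_2}\,ds,\qquad n\in S_+.\tag{4.4}$$

*Proof.* On $\xi_1\Gamma_1$ we have $|y|<r_2$. The part of $[\beta-1,\beta]$ where $|y|\ge r_2$ is connected and contains the line $\beta-1$, so it lies to the left of $\xi_1\Gamma_1$. The part of $[\alpha,\beta]$ where $|x|\ge r_1$ does not lie to the left of this curve. This proves the first claim.

By (4.1), the identity (4.3) holds on $U_1\cap U_2$, and it extends $f_1$ and $f_2$ to $U_1\cup U_2$. Using the two symmetries and (4.3) in turn, we widen the strip by $\beta-\alpha$ at each step.

For (4.4), apply Cauchy's formula to $\varphi_+$ on $|x|=r_1$, $|y|=r_2$, and substitute (4.1). In the term with numerator $k_1\varphi_1+k_0\nu(0)$, expand the $y$-circle to infinity. The numerator is affine in $y$ and $n_2\ge1$, so only the residue at $Y_1(x)$ remains. In the other term, expand the $x$-circle. By (F2), the results are the two integrals in (4.4). Their signs differ because a counterclockwise $x$-circle traverses $\Gamma_1$ downward. ∎

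A *source of $k_1$* is a zero of $k_1$ in $(\alpha,\alpha+1]$ with $1<|x|<\infty$. A *source of $k_2$* is a zero of $k_2$ in $[\beta-1,\beta)$ with $1<|y|<\infty$.

**Lemma 4.2.** The sources of $k_1$ are simple zeros and are real points of $E$. There is at most one on $O$ and at most one on $O'$. A source on $O$ has a larger $x$-coordinate than every other zero of $k_1$ on $O$. The symmetric statements hold for $k_2$.

The proof is in Appendix A.

Let $\mathcal L$ be the strip $[\alpha-1,\alpha)$ and $\mathcal R$ the strip $(\beta,\beta+1]$. The *chain* of a source $s$ of $k_1$ is the sequence $\xi_1s,\ \xi_2\xi_1s,\ \xi_1\xi_2\xi_1s,\dots$, continued as long as it stays in $\mathcal L\cup\mathcal R$. For a source of $k_2$, start with $\xi_2$. This is the coupling pattern of the compensation approach [1] and of [3].

Chains are finite. At most two lie on $O$, and at most two on $O'$. Each step keeps one coordinate and replaces the other by the root of larger modulus. Hence, by (F1),
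$$\text{distinct points of }E^*\text{ on one chain have distinct, coordinatewise ordered }(|x|,|y|).\tag{4.5}$$

**Lemma 4.3.** At a point of $\mathcal L$ with $x\ne\infty$, the pole order of $f_1$ is at most the number of chains through that point. The same holds for $f_2$ at a point of $\mathcal R$ with $y\ne\infty$. In particular, these poles are real and have order at most two.

*Proof.* Let $s\in\mathcal L$ be such a pole, so that $|x(s)|\ge\rho$. At $s'=\xi_1s$ the coordinate $y$ is finite. By (4.3), the pole order of $f_1$ at $s$ is at most the order of the zero of $k_1$ at $s'$ plus the pole order of $k_2f_2$ at $s'$.

The first term counts the chain that starts at $s$. The second is zero if $s'\in U_2$, because $\varphi_2(0)=0$. Otherwise $s'\in\mathcal R$ by Lemma 4.1, and the second term is at most the pole order of $f_2$ at $s'$. Every chain through $s'$ continues to $s$, and $s'$ is closer than $s$ to $[\alpha,\beta]$ by $\beta-\alpha$. Induction, together with the symmetric argument for $\mathcal R$, finishes the proof. ∎

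Put $g(s)=F(s)-F(s-2)$. If $g\equiv0$, then $F$ is a function on $E$, and $\varphi_1,\varphi_2$ are rational. In this case let $D_F$ be the pole divisor of $F$ on $E^*$. By (4.3), its points have $|x|,|y|\ge\rho$.

**Lemma 4.4.** Suppose that $g\equiv0$.

(a) For $n\in S_+$, the probability $\nu(n)$ is a fixed linear combination of residues of $Fx^{-n_1}y^{-n_2}ds$ at points where $x\ne0$ and $y\ne0$. Every point of $D_F$ has a nonzero coefficient, and $D_F\ne0$.

(b) If $D_F$ lies on $O$ and has degree at most two, then (B) holds.

*Proof.* (a) Replace $\Gamma_1$ by $\Gamma_1+2$ in (4.4), and apply the residue theorem in the strip $(\beta,\alpha+2)$. By Lemma 4.1, each point of $D_F$ has one representative there. It lies to the right of $\Gamma_2$ and to the left of $\Gamma_1+2$.

A zero of $y$ cannot lie in $(\alpha+1,\alpha+2)$, so it is to the left of both curves. Similarly, a zero of $x$ is to the right of both. Residues at points with an infinite coordinate vanish when $n_1$ and $n_2$ are large, so $D_F\neq0$.

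(b) Suppose that $D_F=p+p'$. Let $G=(x\partial_x\gamma_+,\,y\partial_y\gamma_+)$. By strict convexity,
$$G(a)\cdot(\log b-\log a)<0\qquad\text{for distinct }a,b\in O.\tag{4.6}$$
Taking $b=(1,1)$ shows that $G(p)$ and $G(p')$ each have a positive component.

The poles of $f_1$ come in whole fibers of $x$. So if $D_F$ is not a fiber of $x$, then $k_1$ vanishes on the divisor $\xi_1p+\xi_1p'$. When $G_2(p)\ge0$, the point $\xi_1p$ is then a source, and Lemma 4.2 gives
$$G_2(p)\ge0\ \Longrightarrow\ x(p')<x(p).\tag{4.7}$$
Similarly, if $D_F$ is not a fiber of $y$,
$$G_1(p)\ge0\ \Longrightarrow\ y(p')<y(p).\tag{4.8}$$
Both implications also hold with $p$ and $p'$ exchanged.

If $D_F$ is a fiber of $x$, it is not a fiber of $y$. Label it so that $y(p)\le y(p')$. Then $G_2(p)\le0$, so $G_1(p)>0$, contrary to (4.8). By symmetry $D_F$ is a fiber of neither coordinate, and we may assume $G_2(p)>0$. Then (4.7) gives first $x(p')<x(p)$ and next $G_2(p')<0$. Hence $G_1(p')>0$, and $y(p)<y(p')$ by (4.8). This contradicts (4.6) with $a=p'$ and $b=p$.

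Thus $D_F$ is one simple point, and it contributes a term $c\eta^n$. It remains to examine the points at infinity.

If $y(s)=\infty$ and $x(s)\neq0,\infty$, then $A_1(x(s))=0$, so $x(s)$ is not positive. Therefore $F$ is regular at $\xi_1s$, and by Lemma 4.2 the pole of $f_1$ at $s$ is at most simple. So $Fy^{-2}$ is regular at $s$, and the residue vanishes for $n_2\ge2$. Symmetrically, residues at points with $x=\infty$ and $y$ finite vanish for $n_1\ge2$. A residue at $(\infty,\infty)$ vanishes when $n_1+n_2$ is large. ∎

## 5. Proof of Theorem 3.1

Assume (A), and take a sequence of distinct states with the same block. By symmetry and passage to a subsequence, we may assume that $n_1\ge n_2$, that $n_1\to\infty$, and that $n_2$ is constant or tends to infinity.

### 5.1. Blocks that meet an axis

Suppose that $n_2\in\{0,1\}$. By Lemmas 4.1 and 4.3, $\varphi_1$ is meromorphic off the outer cut, with finitely many poles, all real. Near $x_3$ it is a meromorphic function of $\sqrt{x_3-x}$. If it is not branched there, then $f_1$ has period $2$ and $\varphi_1$ is rational, again with real poles.

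Let $Q$ be a polynomial such that $Q\varphi_1$ is not a polynomial. The dominant singularities of $Q\varphi_1$ lie in $\{R,-R\}$ for some $R$. By singularity analysis [6, Chapter VI], its coefficients are
$$w_j=R^{-j}\big(a_j+(-1)^jb_j\big)+O\big((R+\delta)^{-j}\big).$$
Here each of $a_j,b_j$ is identically zero or asymptotic to a nonzero multiple of a power of $j$, and they are not both zero. Consequently
$$|w_j|+|w_{j+1}|>0\ \text{ for large }j,\qquad w_{j+2}-R^{-2}w_j=o(|w_j|+|w_{j+1}|).\tag{5.1}$$

Take $Q=1$, and let $R$ be the corresponding radius. By (5.1), the limit $h$ of Lemma 2.1 is multiplied by $R^{-2}$ when we move two steps along the axis. So its mixing measure is carried by $x=R$, and $R\in[x_2,x_3]$. The repeated block is the restriction of $h$, so both of its ratios along the axis equal $1/R$.

Thus $(1-x/R)\varphi_1$ has two consecutive zero coefficients infinitely often, and by (5.1) it is a polynomial. Hence $g\equiv0$, and $D_F$ is contained in the fiber $x=R$, which lies on $O$. Lemma 4.4(b) gives (B).

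### 5.2. Blocks in the interior

From now on, $n\in S_+$ denotes the lower left corner of the block. Put $N=n_1+n_2$, and assume that $n/N\to\theta$. Let $u=1/x$ and $v=1/y$. For a polynomial $f=\sum f_mu^{m_1}v^{m_2}$, (4.4) gives
$$L_n(f):=\sum_mf_m\,\nu(n+m)=C\Big(\int_{\Gamma_2}-\int_{\Gamma_1}\Big)fF\,u^{n_1}v^{n_2}\,ds.$$

The *level* of a point is $\lambda=\theta_1\log|x|+\theta_2\log|y|$, read as $\log|x|$ if $\theta_2=0$. On $O$ it has a unique, nondegenerate maximum $\lambda^*$, attained at a point $s^*\in[\alpha+1,\beta+1)$. We call this point the saddle.

Suppose that $g\not\equiv0$. Move $\Gamma_2$ to $|y|=y(s^*)$. If $\theta_2>0$, move $\Gamma_1$ to $|x|=x(s^*)$. If $\theta_2=0$, move $\Gamma_1$ to a vertical segment through $\alpha-1$, completed by the lift of a circle slightly larger than $|x|=x_3$.

The new curves cross the real axis vertically at $s^*$ and $s^*-2$. By (4.2), we have $\lambda>\lambda^*$ on them elsewhere. Straighten them near these two points, and make small detours around poles and points at infinity. We obtain
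$$L_n(f)=\sum_{p\in\mathcal P}\Lambda_{p,n}(f)+O\big(e^{-N(\lambda^*+\delta)}\big)\tag{5.2}$$
for a finite set $\mathcal P\subset E$ and some $\delta>0$. In the coordinate $t=s-s^*$, the term of the saddle is
$$C\int_{-i\epsilon}^{i\epsilon}fg\,u^{n_1}v^{n_2}\,dt+\operatorname*{Res}_{t=0}\big(f\tilde g\,u^{n_1}v^{n_2}\big).\tag{5.3}$$
The segment is indented at $0$. By Lemma 4.3, $g$ and $\tilde g$ have poles of order at most two there. Every other term is the residue at $p$ of $fu^{n_1}v^{n_2}$ times a fixed meromorphic germ.

If $g\equiv0$, Lemma 4.4(a) gives (5.2) with residues only and no error term.

In both cases we discard the points with $u=0$, and also those with $v=0$ if $n_2\to\infty$, since their residues eventually vanish. If $n_2$ is constant, we absorb $v^{n_2}$ into the fixed germ. At a remaining point with $v=0$, the functions $k_0v$ and $k_1v$ are regular, so the pole order is at most that of $f_1$. Thus Lemma 4.3 applies to every remaining pole.

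A sequence of functionals $\Lambda_n$, acting on functions holomorphic in a fixed small disc around $t=0$, is said to have *depth $d$ and level $\lambda$* if
$$w_n:=\max_{0\le i<d}|\Lambda_n(t^i)|=e^{-N\lambda+o(N)},\qquad\Lambda_n(t^df)=o(w_n)\ \text{ for each fixed }f.$$
Depth $d$ implies depth $d+1$.

**Lemma 5.1.** Let $g\not\equiv0$ and $\tilde g$ be any meromorphic germs with poles of order at most two. For small $\epsilon$, the functionals (5.3) have depth three and level $\lambda^*$.

The proof is in Appendix B. It allows $g$ to vanish at the saddle to any order, and it needs no rate for $n/N\to\theta$.

**Lemma 5.2.** Let $D\ge0$ be a divisor on $O$. Exclude the case in which $g\equiv0$ and $D_F\le D$. Then there is a divisor $D'>0$ of degree at most five, consisting of points of $\mathcal P$ with a common level, such that the following holds. Along a subsequence and for suitable $c_n>0$,
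$$L_n(f)/c_n\to M(f)\qquad\text{for every polynomial }f\text{ vanishing on }D.$$
Here $M$ is a nonzero linear form in the Taylor coefficients of $f$ of orders $D(p),\dots,D(p)+D'(p)-1$ at the points $p$ of $D'$.

*Proof.* At each $p\in\mathcal P$, with local coordinate $t$, consider $f\mapsto\Lambda_{p,n}(t^{D(p)}f)$. Discard $p$ if this functional is zero. By hypothesis, some point remains.

Each remaining functional has level $\lambda(p)$ and some depth $d_p$. For (5.3) we take $d_p=3$. For a residue we take $d_p$ to be the remaining pole order, which is at most two.

If $\theta=(1,0)$ and $x'(p)\neq0$, we may take $d_p=1$ even for a double pole. Indeed, the ratio of the values at $1$ and at $t$ is then $Nu'(p)/u(p)+o(N)$.

Let $c_n$ be the largest of the quantities $w_n$, and let $D'=\sum d_p\,p$, summed over the remaining points of lowest level. The other points and the error term in (5.2) contribute $o(c_n)$. Passing to a subsequence gives a nonzero limit $M$.

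It remains to bound the degree. If $\theta_2>0$, each chain has at most one point on a given level, by (4.5). So $\deg D'\le4$ unless (5.3) contributes. If it does, the saddle is the only point of $O$ on that level, and $\deg D'\le3+2$.

If $\theta_2=0$, the points of $D'$ are real and have the same $|x|$, so they lie in two fibers of $x$. A fiber consists of two points with $d_p\le1$, or of one ramified point. Hence it contributes at most two, or three if it is the saddle. Again $\deg D'\le5$. ∎

Let $V$ be the span of $u^iv^j$ with $0\le i,j\le2$. The only element of $V$ vanishing on $E$, up to a factor, is $K=uvk_+$. So $V$ restricts to an eight dimensional space of sections of a line bundle of degree eight on $E$. By the Riemann–Roch theorem this is the whole space of sections, and
$$\text{elements of }V\text{ take arbitrary Taylor data on any effective divisor of degree}\le7.\tag{5.4}$$

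*Completion of the proof.* Let $h$ be the limit in Lemma 2.1, and put $H(f)=\sum f_mh(m)$. Since the block is repeated,
$$L_n=\nu(n)H\quad\text{on }V.\tag{5.5}$$

We first find a divisor $D_0$ on $O$, of degree at most two, such that $H(f)=0$ whenever $f\in V$ vanishes on $D_0$. Apply Lemma 5.2 with $D=0$, which is allowed by Lemma 4.4(a). Since $L_n(f)=O(L_n(1))$ for each $f$, we have $M(1)\ne0$ and $H=M/M(1)$.

If $n_2\to\infty$, then $H$ annihilates
$$\prod_{p\in D'}\big((u-u(p))^2+(v-v(p))^2\big)^3,$$
which is nonnegative on $O$. So the mixing measure of $h$ is carried by the points of $D'$ on $O$. These have a common level, so there are at most two of them. Let $D_0$ be their sum.

If $n_2$ is constant, the points of $D'$ have $x=\pm R$ for some $R>0$, and $H$ annihilates $(u^2-R^{-2})^4$. So the mixing measure is carried by $x=R$, and $R\in[x_2,x_3]$. Let $D_0$ be the fiber $x=R$. If $f\in V$ vanishes on $D_0$, then $f$ is a constant multiple of $K$ plus a multiple of $u-1/R$. The functional $H$ annihilates both.

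By (5.5), $L_n(f)=0$ for every $f\in V$ vanishing on $D_0$. If Lemma 5.2 applied with $D=D_0$, its form $M$ would vanish on all these $f$. This contradicts (5.4), because $\deg(D_0+D')\le7$. So we are in the excluded case, that is, $g\equiv0$ and $D_F\le D_0$. Lemma 4.4(b) gives (B). Together with Appendix C, this proves Theorem 3.1. ∎

## 6. Application to a two node queueing network

Section 5 of [10] considers networks that behave as a Jackson network while both nodes are busy, and may be modified when a node is empty. They satisfy
$$p^{(k)}_{11}=0\ \ (k=0,1,2,+),\qquad p^{(+)}_{(-1)(-1)}=0,\qquad p^{(+)}_m>0\ \text{ for the other six }m\ne0.\tag{6.1}$$
These walks are not full, and $q_n$ reveals only seven entries of the block. This loss is offset by the absence of contributions from $O'$.

**Theorem 6.1.** Assume (i), (iii), (iv) and (6.1). Then (B) holds if and only if the same reversed jump law occurs at infinitely many states with $n_1,n_2\ge2$. If in addition $p^{(1)}_{10}>0$, the network is structure-reversible if and only if this condition and (a1) hold.

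*Proof.* For the first claim, only the sufficiency of a repeated law needs proof. Appendix C rules out zero drift.

We show that $\mathcal P\subset O$ in (5.2). The discriminant $x^2((1-A_0)^2-4A_1A_{-1})$ has positive leading coefficient, so $x_3<x_4<\infty$. Also $Y_0(\infty)=-p^{(+)}_{1(-1)}/p^{(+)}_{10}<0$. Since $p^{(1)}_{11}=0$, the function $k_1(x,Y_0(x))$ is positive near $x=-\infty$. By (F3) and (4.2), it is also positive just to the left of $-1$. By Lemma 4.2 it has at most one zero between these points, counted with multiplicity, so it has none. Hence a source of $k_1$ on $O'$ has $x\ge x_4$, where both roots $y$ are negative.

The point $(\infty,\infty)$ lies on $O'$. It is strictly the larger root in both coordinates, so it has a representative in $(\alpha-1,\beta-1)$. Along $O'$, from the line $\alpha-1$ to this representative, $x$ increases from $x_4$ to $\infty$. So the chain of the source starts to the left of $\beta-1$, and it has no second point.

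With the symmetric statement, chain points on $O'$ satisfy $x\ge x_4$ and $y<0$ in $\mathcal L$, and $y\ge y_4$ and $x<0$ in $\mathcal R$. If $g\not\equiv0$, the contours of Section 5.2 do not reach them. If $g\equiv0$, such a point has representatives in both $\mathcal L$ and $\mathcal R$, and a pole of $F$ there would have to satisfy both descriptions. Thus $\mathcal P\subset O$, and the count in Lemma 5.2 improves to $\deg D'\le3$.

A repeated reversed law gives (5.5) on the subspace $V'\subset V$ spanned by the monomials other than $1$ and $u^2v^2$. This subspace consists of the sections vanishing at the two points $(0,0)$ and $(\infty,\infty)$ of $E$. The construction of $D_0$ did not use (5.5). Since $2+\deg D_0+\deg D'\le7$, the last paragraph of Section 5 applies to $V'$ and gives (B).

For the second claim, necessity again follows from [10, Theorem 3.1]. Conversely, define $w$ on $S\setminus S_0$ as in the proof of Theorem 3.2. It has finite support and satisfies (3.1), in which the origin no longer appears.

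Suppose that $w\ne0$, and let $m$ be the lexicographically largest point of its support. If $m_2\ge1$, then (3.1) at $m+(1,0)$ gives $p^{(+)}_{10}w(m)=0$. If $m_2=0$, use the stationary equation at $m+(1,0)$. The geometric part of $\nu$ satisfies this equation, because it does so far out on the axis, and therefore $p^{(1)}_{10}w(m)=0$. Both cases are contradictions, so $w=0$. The proof ends as that of Theorem 3.2. ∎

## Appendix A. Proof of Lemma 4.2

Put $k(x)=1-\gamma_1(x,Y_0(x))$. By (F3), we can fix $r>1$, arbitrarily close to $1$, with $k(r)>0$.

The function $\gamma_1(x,Y_0(x))$ is strictly convex in $\log x$ on $[x_2,x_3]$. So $k$ has at most one zero in $(r,x_3]$, and it is negative beyond that zero. Since $\gamma_1$ increases strictly with $y$, all other zeros of $k_1$ on $O$ have smaller $x$. A zero in $(r,x_3)$ is simple by convexity.

If $B_1(x)=0$ at a point of the outer cut, then $x<0$ and $k(x)=1-B_0(x)>0$. Hence at a zero located at $x_3$ or $x_4$ we have $dk_1/ds=-B_1\,dy/ds\ne0$, and that zero is simple too.

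The line $\alpha+1$ lies in $(\beta,\beta+1)$, so $\Im Y_0>0$ on the upper edge of the open outer cut. On this edge $\Im k=-B_1\Im Y_0$. Thus $\Im k<0$ there for $x>0$, and $k$ never takes a value in $(-\infty,0]$. On $|x|=r$ we have $\Re k>0$ by (4.2).

We claim that $k$ has at most one zero, counted with multiplicity, in
$$\Omega=\{r<|x|<\infty\}\setminus\big((r,x_3)\cup\text{outer cut}\big).$$
Of $\gamma_1$, the proof uses only that its coefficients are nonnegative and that $k(r)>0$. Zeros in $\Omega$ persist under small changes of the coefficients. So we may assume that $p^{(+)}_{11},p^{(1)}_{11}>0$, that $x_4\ne\infty$, and that $k(x_3)k(x_4)\neq0$. Then $Y_0$ is bounded near infinity.

Let $Z$ be the number of zeros in $\Omega\cup(r,x_3)$. Let $\chi=1$ if $k(x_3)<0$, and $\chi=0$ otherwise. Along the upper edge, $\arg k$ starts at $-\pi\chi$.

If $x_4>0$, then $\arg k$ ends at $0$ or $-\pi$. By conjugation, the cut contributes at most $\chi$ to the winding number. The circle $|x|=r$ contributes nothing, and $k$ has at most a simple pole at infinity. Hence $Z\le1+\chi$.

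If $x_4<0$, follow the upper edge from $x_3$ to a large positive point, then a large upper semicircle, and then the upper edge to $x_4$. On the semicircle, $k\sim-bx$ with $b=p^{(1)}_{10}+p^{(1)}_{11}Y_0(\infty)$ and $\Im b>0$. So $\arg k$ lies in $(0,\pi)$ at its end. After that it cannot cross $\pi$. The total increase is at most $\pi(1+\chi)$, and again $Z\le1+\chi$.

If $\chi=1$, one of these zeros lies in $(r,x_3)$. This proves the claim. By conjugation, a zero in $\Omega$ is real, and so it lies on $O'$.

Finally, suppose that there is a zero at $x_4$ as well as one in $\Omega$. Replace $\gamma_1$ by $\tau\gamma_1$, with $\tau$ close to $1$. For one sign of $\tau-1$, the simple zero at $x_4$ moves along $O'$ into $\Omega$, contrary to the claim. ∎

## Appendix B. Proof of Lemma 5.1

We use Bleistein's integration by parts [2], iterated on the order of $N$ times as in analytic stationary phase [14].

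Divide by the value of $u^{n_1}v^{n_2}$ at the saddle, which is $e^{-N\lambda^*+o(N)}$, and write the quotient as $e^{-N\phi_n(t)}$. Then $\phi_n(0)=0$, $\phi_n$ is real on the real axis, and $\phi_n\to\phi$ uniformly near $0$, where $\phi'(0)=0$ and $\phi''(0)<0$.

Take $\epsilon$ so small that $\phi'$ and $g$ have no zero or pole in $0<|t|\le3\epsilon$. We may also assume that $\Re\phi_n(i\tau)\ge c\tau^2$ for real $|\tau|\le\epsilon$ and large $N$, since only the even part of $\phi_n$ enters this inequality. Write $\|\cdot\|_r$ for the supremum on $|t|\le r$. Let
$$J(f)=\int fg\,e^{-N\phi_n}dt,$$
where the integral is over the indented segment plus any fixed multiple of a small circle around $0$. We first show that $J$ has depth two and level zero. Put $w_n=\max(|J(1)|,|J(t)|)$. Shrinking the indentation and the circle gives $w_n\le e^{o(N)}$.

The function $t\phi_n'$ has two zeros in $|t|\le3\epsilon$, both tending to $0$, and it is bounded away from zero on $\epsilon\le|t|\le3\epsilon$. Interpolation at these zeros and the maximum principle give
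$$f=a+bt+t\phi_n'\psi,\qquad|a|+|b|+\|\psi\|_r\le C_1\|f\|_r,\qquad\epsilon\le r\le3\epsilon .$$
Integration by parts yields
$$J(f)=aJ(1)+bJ(t)+J(Tf)+O(e^{-\delta N}\|f\|_r),\qquad Tf=\frac{t\psi'+(1+tg'/g)\psi}N.\tag{B.1}$$
The function $Tf$ is holomorphic, and Cauchy's estimate gives $\|Tf\|_{r-\sigma}\le C_2\|f\|_r/(N\sigma)$.

Take $\sigma=2C_2/N$, and iterate (B.1) $\lfloor\epsilon/\sigma\rfloor$ times, starting from $r=2\epsilon$. Each step halves the norm. With a smaller $\delta$, we get
$$|J(f)|\le C_3\,(w_n+e^{-\delta N})\,\|f\|_{2\epsilon},\tag{B.2}$$
uniformly in $f$.

Apply (B.2) to $f=t^{2j}g^{-1}e^{N(\phi_n-\phi)}$, with $j\ge0$ fixed and large enough to make $f$ holomorphic. Its norm is $e^{o(N)}$. By Laplace's method, $J(f)=\int t^{2j}e^{-N\phi}dt$ is of exact order $N^{-j-1/2}$. Hence $w_n=e^{o(N)}$.

If $f$ is fixed and divisible by $t^2$, then $a=0$, $b\to0$ and $\|Tf\|_{2\epsilon}=O(1/N)$. So $J(f)=o(w_n)$ by (B.1) and (B.2). This proves the claim about $J$.

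Let $\Lambda$ be the normalized functional (5.3). Then $\Lambda(tf)$ is the integral of $f$ with amplitude $Ctg$, plus $c'f(0)$ for a constant $c'$. If $c'=0$, or if $tg$ has a (necessarily simple) pole, this is a functional of the type $J$. Otherwise the amplitude is bounded, so $\Lambda(tf)=c'f(0)+O(N^{-1/2})$ with $c'\ne0$.

In every case $f\mapsto\Lambda(tf)$ has depth two and level zero. Since $|\Lambda(1)|\le e^{o(N)}$, the functional $\Lambda$ has depth three and level zero. ∎

## Appendix C. The zero drift case

We show that, with zero drift, neither a block nor a reversed law as in Theorem 6.1 is repeated infinitely often. Then (B) fails too, and the theorems hold in this case.

Suppose there is such a repetition. By symmetry, assume that $n_1\to\infty$. In Lemma 2.1 we now have $x=1$. In the half-plane, the stationary equations give $A_1(1)w(j)=A_{-1}(1)w(j+1)$ for $j\ge1$, and $A_1(1)=A_{-1}(1)$. So $h$ is constant on the interior and constant on the axis. Hence, with $e_1,e_2$ the unit vectors, infinitely many $n$ satisfy
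$$n\in S_+\text{ and }\nu(n)=\nu(n+e_1)=\nu(n+e_2),\qquad\text{or}\qquad n\in S_1\text{ and }\nu(n)=\nu(n+e_1).\tag{C.1}$$
The same lemma shows that $\nu(j+1,0)/\nu(j,0)\to1$.

**The curve.** Now $E$ is a rational curve with one node, at $(1,1)$, whose tangents are not real, and the two cuts meet at $x=1$; see [5, Chapters 2 and 6]. Also $|Y_0(x)|<1<|Y_1(x)|$ for $|x|=1$, $x\ne1$. Thus $E\setminus\{(1,1)\}=\mathbb C/2\mathbb Z$, with conjugation $s\mapsto\bar s$, and with reflections and strips as in Section 4. As $\Im s\to+\infty$,
$$\log x=-ae^{i\pi(s-\alpha)}+O(e^{-2\pi\Im s}),\qquad\log y=-be^{i\pi(s-\beta)}+O(e^{-2\pi\Im s}),\tag{C.2}$$
where $a,b>0$ and $\alpha<\beta<\alpha+1$. By (iv), the mean steps on the axes are nonzero real vectors. So $k_1$ and $k_2$ are asymptotic to nonzero multiples of $e^{i\pi s}$, while $k_0=O(e^{-\pi\Im s})$.

The proof of Lemma 4.1 applies on $\mathbb C$ with $\rho=r_1=r_2=1$. The two terms of Cauchy's formula are integrable, because on the unit torus $k_+$ vanishes only at $(1,1)$, to exactly second order, and the numerators vanish there to at least first order.

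At each point of $[\alpha,\beta]$, one of $|f_1|,|f_2|$ is at most one. By (4.3) and the reflections, both are bounded in every vertical strip of finite width when $|\Im s|$ is large. There $F=O(e^{-\pi|\Im s|})$.

In particular, $\varphi_1$ is bounded and holomorphic in a disc $|x|<1+\delta$ slit along $[1,1+\delta)$. Its jump across the slit is $g/k_1=f_1(s)-\overline{f_1(s)}$, evaluated on the line $\alpha+1$. Since $\nu(j,0)$ does not decay exponentially, $g\not\equiv0$.

**The behavior of $g$.** On the line $\alpha+1$ the function $g/k_1$ is imaginary, and on the line $\beta+1$ so is $g/k_2$. In a high half-strip between these lines, take a bounded harmonic function with boundary values $\arg k_1$ and $\arg k_2$ on the two sides. These data converge exponentially fast, together with their derivatives. So the harmonic function is the argument of a zero-free holomorphic function $g_0$, asymptotic to a nonzero multiple of $e^{i\kappa_0s}$ with $\kappa_0$ real.

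The quotient $g/g_0$ is imaginary on both sides. By reflection, it extends to a holomorphic function of period $2(\beta-\alpha)$ and at most exponential growth. It is therefore meromorphic at $0$ in the variable $e^{i\pi s/(\beta-\alpha)}$. Consequently, in the closed half-strip,
$$g(s)\sim c\,e^{i\pi\kappa s},\qquad c\ne0,\quad\kappa\ge1.$$

**The axis.** The jump of $\varphi_1$ is asymptotic to a nonzero multiple of $(x-1)^{\kappa-1}$. Integration around the slit gives $\nu(j,0)-\nu(j+1,0)\sim c'j^{-\kappa-1}$ with $c'\neq0$. This excludes the second case of (C.1).

**The interior.** Let $\sigma=1+(\alpha+\beta)/2$. Move the tails of $\Gamma_2$ and $\Gamma_1$ to the lines $\sigma$ and $\sigma-2$. By (C.2), and after a small displacement, their remaining compact parts lie in $\{|x|>1,\ |y|>1\}$. For large fixed $T$ and $N=n_1+n_2$,
$$\nu(n)=2\Re\Big(C\int_{\sigma+iT}^{\sigma+i\infty}g\,x^{-n_1}y^{-n_2}ds\Big)+O(e^{-\delta N}).$$
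On this line put $\tau=e^{-\pi\Im s}$. Then $(\log x,\log y)=(a_1,a_2)\tau+O(\tau^2)$, where $\Re a_1,\Re a_2>0$ and $a_1/a_2\notin\mathbb R$. Rescaling $\tau$ by $N$ and using dominated convergence, we obtain, uniformly in the direction of $n$,
$$\nu(n)-\nu(n+e_i)=\Re\big(c''a_i(a_1n_1+a_2n_2)^{-\kappa-1}\big)+o(N^{-\kappa-1}),\qquad i=1,2,$$
with $c''\ne0$. Since $a_1/a_2$ is not real, at least one of these two differences is of exact order $N^{-\kappa-1}$. This excludes the first case of (C.1). ∎
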